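# Limits to intrinsic dimension identification via the minimum spanning tree

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* primary 60D05, 62H99; secondary 05C80

*Keywords:* Intrinsic dimension; Graph theoretical methods; Minimum spanning tree; Total variation; Scaling limit

**Abstract.** We ask how many observations are needed to read the dimension of a data set from its minimum spanning tree. For $n$ uniform points on the $m$-dimensional sphere, with $m\ge C\log n$, the whole tree, together with the ordering of its edges, is shown to be within $n^{-\delta}$ in total variation of the minimum spanning tree of a complete graph with independent weights. Hence every graph theoretical statistic of the tree, or of the nearest neighbor graph, needs exponentially many observations to identify $m$. The comparison also gives the scaling limit of the Euclidean tree in these dimensions. The order $\log n$ is optimal: counting mutual nearest neighbors identifies $m$ exactly, with probability tending to one, when $n\ge 1.085^m$.

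## 1. Introduction

Data with many coordinates are commonly modeled as an i.i.d. sample $\mathcal X_n:=\{X_i\}_{i=1}^n$ from a manifold of unknown dimension $m$. Most estimators of $m$, from that of Levina and Bickel [13] to the recent one of Ong, Bobrowski, Reinert and Skraba [15], use the numerical values of nearest neighbor distances. Brito, Quiroz and Yukich [6] use only the combinatorial structure of a graph built on the sample. Two of their statistics are

$$M_n:=\frac1n\sum_{i=1}^n\deg(X_i)^2,\qquad U_n^k:=\frac1n\sum_{i=1}^n\binom{c_k(X_i)}2 ,$$

where degrees are taken in the minimum spanning tree (MST), and $c_k(X_i)$ counts the points having $X_i$ among their $k$ nearest neighbors. Their theory, like that of Kleindessner and von Luxburg [12], keeps $m$ fixed. Their simulations show that consecutive dimensions become harder to separate as $m$ grows. This leaves open how large the sample must be, and whether a better statistic of the same graph could avoid the difficulty.

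Penrose [16] proved that if $n\to\infty$ and afterwards $m\to\infty$, the degree distribution of the MST approaches the one found by Aldous [2] for a complete graph with independent weights. That result concerns local features and an iterated limit. It does not restrict what can be learned from the whole tree at a given sample size.

Such restrictions are known for random geometric graphs on the sphere. Bubeck, Ding, Eldan and Rácz [7] and Jiang and Li [10] show that all the interpoint distances are asymptotically independent when $m\gg n^3$. For one unweighted graph of bounded average degree, Liu, Mohanty, Schramm and Yang [14], improving on Brennan, Bresler and Nagaraj [5], show that the geometry is undetectable once $m$ exceeds a large power of $\log n$. No result of this kind can hold for $m\ll\log^3n$, where triangles reveal the geometry [7].

We show that the MST loses the geometry much earlier, at $m$ of order $\log n$. The comparison is in total variation, so it covers global features of the tree as well as local ones. From [5,14] we take the idea of exposing a graph in steps, and from [14] that of hiding a small group of points while revealing the others. The main additional step is to show that the giant tree formed during Kruskal's algorithm says almost nothing about where its vertices lie.

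Section 2 describes the model and the statistics. Section 3 states and proves the results.

## 2. Graph theoretical methods on the sphere

Let $X_1,\dots,X_n$ be independent, with the uniform law $\sigma$ on the unit sphere $\mathbb S^m\subset\mathbb R^{m+1}$. We measure distances by the *weight*

$$w(x,y):=-n\log\sigma\{z:|z-x|>|y-x|\}.$$

This is an increasing function of $|x-y|$, so it produces the Euclidean MST. Each $w_{ij}:=w(X_i,X_j)$ is exponential with mean $n$, and the weights along any fixed forest are independent. Write $\mathbb P$ for this model, and $\mathbb Q$ for the *mean field* model, in which all the $w_{ij}$ are independent with this law. Let $\mathcal L_{n,m}$ and $\mathcal L_{n,\infty}$ be the respective laws of the labelled MST together with its edge weights.

By the *ranked tree* we mean the MST with its edges ordered by length. The shortest edge at each vertex belongs to the MST, so the ranked tree determines the directed nearest neighbor graph. It therefore determines $M_n$, $U_n^1$ and the reach statistics $\bar r_{j,1}$ of [6], as well as the single linkage hierarchy.

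It also determines the proportion $S_n$ of points that are the nearest neighbor of their own nearest neighbor, a quantity studied by Schilling [18]. Let $\mu_n(m)$ be the mean of $S_n$ in dimension $m$, and put

$$\hat m:=\operatorname*{argmin}_{1\le m'\le n}|S_n-\mu_n(m')|.$$

A formula for $\mu_n$ is given in Section 3.8.

## 3. Limit theory for the minimum spanning tree

### 3.1. Statement of results

**Theorem 1.** *There are absolute constants $C,\delta>0$ such that, for all $n\ge C$ and $m\ge C\log n$,*

$$d_{TV}(\mathcal L_{n,m},\mathcal L_{n,\infty})\le n^{-\delta}.$$

Addario-Berry, Broutin, Goldschmidt and Miermont [1] prove that the mean field MST, with graph distances multiplied by $n^{-1/3}$ and the uniform measure on vertices, converges in law in the Gromov–Hausdorff–Prokhorov topology. The limit $\mathscr M$ is a compact real tree of Minkowski dimension 3. Theorem 1 thus has the following immediate consequences.

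**Corollary 1.** *Let $n\ge C$ and let $m\neq m'$ both be at least $C\log n$.*

*(i) For any rule that decides between $m$ and $m'$ from the ranked tree, the two error probabilities have sum at least $1-2n^{-\delta}$.*

*(ii) As $n\to\infty$, the Euclidean MST, rescaled as above, converges in law to $\mathscr M$.*

For the opposite direction, let $\tau_*$ be the positive root of $\tau^4+4\tau^3+5\tau^2=1$, and put $\gamma_*:=(1-\tau_*^2)^{-1/2}=1.0842\ldots$.

**Theorem 2.** *For every $\gamma>\gamma_*$ there is a $\delta>0$ such that, for large $n$ and all $m$ with $\gamma^m\le n$,*

$$\mathbb P[\hat m\ne m]\le n^{-\delta}.$$

*Moreover, $d_{TV}(\mathcal L_{n,m},\mathcal L_{n,\infty})\to1$, uniformly over these $m$.*

**Remarks.** (i) Together, the theorems say that identifying the dimension of a sphere from the ranked tree takes $e^{\Theta(m)}$ observations. The same holds for the unweighted nearest neighbor graph. The lower bound applies to any class of manifolds containing the spheres.

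(ii) In the range of Theorem 1, the law of $M_n$ is asymptotically its mean field law, whose mean tends to $10-4\zeta(3)$; see Gupta [8].

(iii) The lower bound does not cover estimators that use Euclidean edge lengths, since the conversion from lengths to weights depends on $m$.

(iv) We do not determine the best $C$. Theorem 2 shows that it is at least $1/\log\gamma_*=12.36\ldots$. For the tree without the ordering of its edges, we prove only the lower bound on the sample size.

To prove Theorem 1 it suffices to obtain the bound $n^{-\delta}$, for large $n$ and an absolute $\delta$, along every sequence with

$$n\to\infty,\qquad m/L\to\infty,\qquad\text{where } L:=\log n. \tag{1}$$

Indeed, failure of the theorem for every $C$ would produce a sequence violating that bound. We assume (1) through Section 3.7. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. We put

$$\eta:=n^{-1/300},\qquad s:=\eta^{-3}=n^{1/100}.$$

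### 3.2. A general result

Let $F_t$ be the weighted forest of MST edges with weight less than $t$. It is the state of Kruskal's algorithm at time $t$. Write $\sum'$ for a sum over unordered pairs in different components of $F_t$. Under $\mathbb Q$, each such pair is joined with intensity $1/n$.

Given $i,j,t$, let $\mathbb P_1$ and $\mathbb P_0$ denote $\mathbb P$ conditioned on $w_{ij}=t$ and on $w_{ij}>t$. Conditioning on $w_{ij}$ shows that the intensity under $\mathbb P$ is $g_{ij}(t)/n$, where $g_{ij}(t)$ is the density $d\mathbb P_1/d\mathbb P_0$ on the observed $\sigma$-field. Reducing that $\sigma$-field replaces $g_{ij}$ by a conditional expectation. Convex functions of $g_{ij}$ can therefore be bounded in mean by revealing additional information.

The following is a version of the Hellinger process bound of Kabanov, Liptser and Shiryaev [11]. Put $h(g):=(\sqrt g-1)^2$.

**Lemma 1.** *Let $\mathcal G\supset\sigma(F_{t_1})$. Suppose that, from time $t_1$ until a bounded stopping time $\zeta$, the intensities relative to $\mathcal G\vee\sigma(F_t)$ are $g_{ij}/n$. Let $\mathbb P'$ agree with $\mathbb P$ on $\mathcal G$ and continue the forest with intensities $1/n$. Put*

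$$H:=\mathbb E\int_{t_1\le t\le\zeta}\frac1n{\sum}'h(g_{ij})\,dt,\qquad H_*:=\mathbb E\int_{t_1\le t\le\zeta}\frac1n{\sum}'(g_{ij}-2)_+\,dt .$$

*Then $H_*\le2H$ and, for $b>0$ and any event $E$ determined by $\mathcal G$ and the stopped forest,*

$$\mathbb P[E]\le e^b\,\mathbb P'[E]+2H_*+(5H+4\sqrt H)/b .$$

**Proof.** The first claim follows from $2h(g)-(g-2)=(\sqrt g-2)^2$. By Jacod's formula [9], the log likelihood ratio is

$$\Lambda=\sum_{\text{jumps}}\log g-\int n^{-1}{\sum}'(g-1)\,dt.$$

The expected number of jumps with $g>4$ is at most $2H_*$. Let $M$ be the compensated sum over jumps of $2(\sqrt g-1)\mathbf 1\{g\le4\}$, so that $\mathbb EM^2\le16H$. We have $\log g\le2(\sqrt g-1)$ and, for $g\le4$,

$$2g(\sqrt g-1)-(g-1)=(2\sqrt g+1)h(g)\le5h(g).$$

If no jump has $g>4$, it follows that $\Lambda\le M+5\int n^{-1}\sum'h(g)\,dt$. Now apply Markov's inequality and $\mathbb P[E]\le e^b\mathbb P'[E]+\mathbb P[\Lambda>b]$. □

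We also use the inequality of Pinelis [17]: a Hilbert space martingale $V$, started at zero and with increments bounded by constants $a_r$, satisfies

$$\Pr[|V|\ge x]\le2\exp\Big(-x^2\Big/\Big(2\sum_r a_r^2\Big)\Big). \tag{2}$$

### 3.3. Estimates on the sphere

Call a weight *regular* if it lies in $J:=[n^{-2},3L]$. Let $B_t(x):=\{y:w(x,y)<t\}$, a cap of measure $p_t:=1-e^{-t/n}$. Let $\tau_t$ be the value of $\langle x,y\rangle$ on its boundary, and let $K_t(x,\cdot)$ be the uniform law on that boundary. Put

$$\rho:=4\sqrt{L/m},\qquad \ell:=\big\lceil L/\sqrt{\log(1/\rho)}+\sqrt L\,\big\rceil .$$

Then $\rho\to0$, $\ell=o(L)$, and $\rho^{\ell/2}$ is negligible. Say that $x,z$ are *separated* if $|\langle x,z\rangle|\le\sqrt\rho$.

We recall some facts on spherical harmonics [3]. Those of degree $q\ge1$ form a space of dimension $D_q\le\binom{m+q}q$. There is a map $Y_q:\mathbb S^m\to\mathbb R^{D_q}$, with $|Y_q|=1$ and mean zero, such that

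$$\langle Y_q(x),Y_q(y)\rangle=\phi_q(\langle x,y\rangle),\qquad \phi_q(\tau)=\mathbb E\big(\tau+\mathrm i\sqrt{1-\tau^2}\,U\big)^q. \tag{3}$$

Here $U$ is one coordinate of a uniform point of $\mathbb S^{m-1}$. The projection on degree $q$ has kernel $D_q\phi_q$, and $K_w$ acts on degree $q$ as multiplication by $\lambda_q(w):=\phi_q(\tau_w)$.

**Lemma 2.** *The following hold uniformly over regular $t,w$.*

*(a) For any $x,z$, a point drawn from $K_w(x,\cdot)$, or from $\sigma$, is separated from $z$ except with negligible probability.*

*(b) If $x,z$ are separated, then $K_w(x,B_t(z))\le n^{-1+o(1)}$ and $\sigma(B_t(x)\cap B_t(z))\le n^{-2+o(1)}$.*

*(c) We have $|\lambda_q(w)|\le\rho^{q\wedge\ell}$ for all $q\ge1$, and $D_q\rho^{2q}\le n^{o(1)}$ for $q\le\ell$.*

*(d) For regular $w_1,\dots,w_\ell$, the law $K_{w_1}\cdots K_{w_\ell}(x,\cdot)$ is within $n^{-2}$ of $\sigma$ in total variation.*

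**Proof.** The cap $\{\langle x,\cdot\rangle\ge u\}$ has measure at most $e^{-mu^2/2}$. Its measure is $e^{-(1+o(1))mu^2/2}$ when $u\to0$ and $mu^2\to\infty$. Hence

$$(2-o(1))L\le m\tau_t^2\le7L .$$

If $y$ has law $K_w(x,\cdot)$, then $\langle y,z\rangle=\tau_w\langle x,z\rangle+bU$ with $0\le b\le1$, and $\Pr[|U|\ge u]\le2e^{-mu^2/2}$. Since $m\rho/L\to\infty$, this gives (a) and the first part of (b). Points $y$ in the intersection in (b) satisfy $\langle y,x+z\rangle\ge2\tau_t$, where $|x+z|^2=2+o(1)$. This gives the second part.

For $q\le\ell$, the first bound in (c) follows from (3) and $\|U\|_q\le\sqrt{q/m}$. It extends to larger $q$ because the variable in (3) has modulus at most one. The second follows from $D_q\rho^{2q}\le(32eL/q)^q$.

For (d), the inner product with $x$ after two steps has density $O(\sqrt m)$, and lies in $[-2\rho,2\rho]$ except with probability $2n^{-8}$. On that interval its density under $\sigma$ is at least $\sqrt m\,n^{-33}$. Apart from mass $2n^{-8}$, the two-step law thus has density at most $n^{34}$ relative to $\sigma$. The remaining steps contract the mean zero part of that density in $L^2$ by $\rho^{\ell-2}$, which is negligible. □

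### 3.4. Small components

Call a component *small* if it has at most $s$ vertices. Fix $t\in J$ and $i\ne j$, and let $C$ be the component of $i$ in $F_t$. Let $\mathcal A$ be generated by $C$, its weighted tree, and the positions $X_l$, $l\notin C$. Then $\mathcal A\supset\sigma(F_t)$.

Let $E_{ij}$ be the event that $C$ is small, has regular weights, and does not contain $j$. On this event let $\hat g_{ij}$ be the density $d\mathbb P_1/d\mathbb P_0$ on $\mathcal A$. With $d$ the distance in the forest, put

$$\chi_i:=\sum_{v\in C}\rho^{d(i,v)},\qquad \bar Y_q:=\frac1n\sum_{l=1}^nY_q(X_l).$$

Finally, let $\Psi(x):=x^2$ for $|x|\le1$ and $\Psi(x):=2|x|-1$ otherwise. This function is convex, $\Psi(x+y)\le2\Psi(x)+2\Psi(y)$, and $h(g)\le\Psi(g-1)$.

**Proposition 1.** *(a) On $E_{ij}$ we have*

$$\hat g_{ij}=1-\sum_{q=1}^\ell\theta_{iq}\langle Y_q(X_j),\bar Y_q\rangle+R_{ij}, \tag{4}$$

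*where $\theta_{iq}$ is determined by $F_t$, $|\theta_{iq}|\le n^{o(1)}\chi_i$, and*

$$\mathbb E[\Psi(R_{ij});E_{ij}]\le n^{-3/2},\qquad \mathbb E[(\hat g_{ij}-2)_+;E_{ij}]\le2n^{-3/2}. \tag{5}$$

*(b) For $q\ge1$, $\ \mathbb E\big[\,|\mathbb E[Y_q(X_i)\mid\mathcal A]|\,;E_{ij}\big]\le n^{-1/3}$.*

*(c) Add the edge $ij$, with weight $t$, to the tree on $C$. For $v\in C$, let $\lambda_v$ be the product of the $\lambda_q(w)$ along the path from $j$ to $v$, and put $\epsilon_v:=Y_q(X_v)-\lambda_vY_q(X_j)$. Then*

$$\mathbb E_1\Big[\sum_{v\in C}|\mathbb E_1[\epsilon_v\mid\mathcal A]|\,;E_{ij}\Big]\le n^{-1/3}.$$

**Proof.** Fix $C$, of size $k\le s$, a tree on $C$ with regular weights below $t$, and $X_j$. Generate positions $x=(x_v)_{v\in C}$ by moving outward from $i$ with the kernels $K_w$. Call their law $\nu_0$ if $x_i$ is uniform, and $\nu_1$ if $x_i$ has law $K_t(X_j,\cdot)$.

Let $I(x)$ indicate that the given tree is the MST of $x$ and that $w(x_v,X_j)\ge t$ for all $v$. Put $B(x):=\bigcup_vB_t(x_v)$ and

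$$Z_\alpha:=\int I(x)\prod_l\mathbf 1\{X_l\notin B(x)\}\,\nu_\alpha(dx),\qquad\alpha=0,1,$$

where $l$ runs over the $N:=n-k-1$ remaining indices.

The data generating $\mathcal A$ have density $Z_0$ under $\mathbb P$ and $Z_1$ under $\mathbb P_1$. The reference measure is the product of counting measure on trees, $n^{-1}e^{-w/n}dw$ for each edge, and $\sigma$ for each outside position. Thus $\hat g_{ij}=e^{-t/n}Z_1/Z_0$. (Almost surely $Z_1>0$ implies $Z_0>0$: rotate $x$ slightly away from $X_j$.) In the next three steps the $X_l$ are independent and uniform. Put $\bar Z:=(1-kp_t)^N$ and $\kappa:=n^{-0.96}$.

*Step 1: overlaps.* Define

$$f_x:=\frac{\mathbf 1_{B(x)}-\sigma(B(x))}{1-\sigma(B(x))},\qquad b(x):=\frac{I(x)(1-\sigma(B(x)))^N}{\bar Z},\qquad r:=N\int f_xf_{x'}\,d\sigma,$$

where $x,x'$ are independent with law $\nu_\alpha$. Then

$$Z_\alpha/\bar Z=\int b(x)\prod_l(1-f_x(X_l))\,\nu_\alpha(dx). \tag{6}$$

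Let $O:=n\big(2kp_t-\sigma(B(x)\cup B(x'))\big)$ be the total overlap of the $2k$ caps. We have

$$b(x)b(x')\le e^{2O},\qquad |b-1|\le(1-I)+(e^{2O}-1),\qquad |r|\le2O+n^{-0.97}.$$

Generate the $2k$ points one at a time. Let $M$ count those that are not separated from all earlier points and from $X_j$. Lemma 2(b) gives $O\le s^2n^{-1+o(1)}+3LM$. Lemma 2(a) holds whatever the earlier positions are, so $\mathbb E[e^{cLM};M\ge1]$ is negligible for each fixed $c$.

Also, $I=1$ unless some non-adjacent pair in $C\cup\{j\}$ has weight below $t$. By Lemma 2(a,b), this has probability at most $s^2n^{-1+o(1)}$. It follows that

$$\int|b-1|\,d\nu_\alpha\le\kappa,\qquad \mathbb E\big[b(x)b(x')|r|^ue^{|r|}\big]\le\kappa^u\quad(u=1,2). \tag{7}$$

*Step 2: linearization.* Write the product in (6) as $1-\sum_lf_x(X_l)+a_x$. By orthogonality,

$$|\mathbb E\,a_xa_{x'}|=|(1+r/N)^N-1-r|\le r^2e^{|r|}.$$

Moreover, $\|\sum_lf_x(X_l)\|_2^2\le6sL$. With $\psi_\alpha:=\int f_x\,\nu_\alpha(dx)$, (7) gives

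$$\Big\|Z_\alpha/\bar Z-1+\sum_l\psi_\alpha(X_l)\Big\|_2\le n^{-0.95}. \tag{8}$$

By rotation invariance, $\psi_0=0$.

*Step 3: the linear term.* We have

$$\psi_1(z)=\sum_{q\ge1}\lambda_q(t)c_qD_q\phi_q(\langle X_j,z\rangle),\qquad c_q:=\iint f_x(z)\phi_q(\langle x_i,z\rangle)\,\sigma(dz)\,\nu_0(dx).$$

Since $\sum_qc_q^2D_q\le\sup_x\|f_x\|_2^2\le1$, the terms with $q>\ell$ have negligible norm. For $q\le\ell$, replace $f_x$ by the sum of the indicators of the caps, and discard weights below $n^{-2}$. By Step 1, $c_q=c_q'+O(\kappa/n)$, where

$$c_q':=\Big(\int_{n^{-2}}^t\lambda_q(w)e^{-w/n}\frac{dw}n\Big)\sum_{v\in C}\ \prod_{e\text{ on the path }i\to v}\lambda_q(w_e).$$

By Lemma 2(c), using $c_q'$ changes $\sum_l\psi_1(X_l)$ by at most $\kappa n^{-1/2+o(1)}$ in $L^2$. Put $\theta_{iq}:=nD_q\lambda_q(t)c_q'$. Then $|\theta_{iq}|\le3LD_q\rho^{2q}\chi_i\le n^{o(1)}\chi_i$.

Let $A$ be the sum in (4), and let $A'$ be the same sum with the indices in $C\cup\{j\}$ removed from $\bar Y_q$. Then $|A'|\le sn^{o(1)}$ and $|A-A'|\le s^2n^{-1+o(1)}$. By (8),

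$$W:=\big(e^{-t/n}Z_1-(1-A')Z_0\big)/\bar Z$$

satisfies $\|W\|_2\le n^{-0.9}$. Splitting according to whether $Z_0\ge\bar Z/2$, we obtain

$$\bar Z^{-1}\,\mathbb E\big[Z_0\Psi(\hat g_{ij}-1+A')\big]\le2\|W\|_2^2+4\|W\|_2\,\|Z_0/\bar Z-1\|_2=O(n^{-1.8}).$$

*Step 4: conclusion.* Integrate over $C$ and its weighted tree. Since $\bar Z\le2\,\mathbb EZ_0$, the integral of $\bar Z$ is at most 2. This proves the first bound in (5). The second follows because $(\hat g_{ij}-2)_+\le\Psi(R_{ij})+n\mathbf 1\{|A|>1/2\}$, and the last event has negligible probability by (2).

For (c), the vector $Z_1\mathbb E_1[\epsilon_v\mid\mathcal A]/\bar Z$ is the integral (6) with an extra factor $\epsilon_v$. We have $|\epsilon_v|\le2$ and $\int\epsilon_v\,d\nu_1=0$. By (7), this vector has mean of norm at most $2\kappa$ and variance at most $4\kappa$. Summing over $v$ and integrating as before gives the bound $6s\sqrt\kappa\le n^{-1/3}$. Part (b) is the same argument with $\nu_0$ and $Y_q(x_i)$. □

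### 3.5. The critical window

Near $t=1$, two large components may merge, and Proposition 1 does not apply. Because this period is short, a weaker estimate will suffice.

**Proposition 2.** *Let $g_{ij}$ be the density $d\mathbb P_1/d\mathbb P_0$ on $\sigma(F_t)$. Uniformly for $|t-1|\le\eta$,*

$$\mathbb E\,\frac1n{\sum}'h(g_{ij})\le n^{o(1)}.$$

**Proof.** Write $d_H^2(\mu,\mu'):=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$, which is at most $2d_{TV}(\mu,\mu')$. Fix $i,j$. Since $d_{TV}(\mathbb P_0,\mathbb P)\le p_t$, it suffices to show that the laws of $F_t$ under $\mathbb P_1$ and $\mathbb P$ satisfy $d_H^2\le n^{-1+o(1)}$. We compare both with one common law.

*An exploration.* Perform a depth-first search from $i$ among the vertices other than $j$. When $v$ is examined, its children are the undiscovered points of $B_t(X_v)$. Group the examinations into rounds of length $\ell$. Suppose that every vertex examined in a round has exactly one child. These vertices then form a path $v_1,\dots,v_\ell$, and we *freeze* the child of $v_\ell$, meaning that it is never examined.

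In the *ideal* search, the children of $v$ form a Poisson process of mean $t$, uniform on $B_t(X_v)$, and receive random unused labels. When it ends, the undiscovered points are drawn independently and uniformly outside the examined caps.

In one ideal round, the number of vertices awaiting examination has mean increment

$$\ell(t-1)-(te^{-t})^\ell\le-3^{-\ell}/2,$$

because $3^\ell=n^{o(1)}$. By Chernoff's bound, the search ends within $10^\ell L^3$ rounds except with negligible probability. It thus discovers $k\le n^{o(1)}$ vertices.

By Lemma 2(a,b), the following also hold outside an event of probability $n^{-1+o(1)}$. The tree weights are regular, the discovered points and $X_j$ are pairwise separated, and no non-tree pair of them has weight below $t$.

In the real search, the undiscovered points are always independent and uniform outside the union $B$ of the examined caps. One real and one ideal examination can therefore be coupled with error $O(n\sigma(B_t(X_v)\cap B)+k/n)$. By Lemma 2(b), the two searches agree except with probability $n^{-1+o(1)}$.

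Outside these exceptional events, $F_t$ is determined by the following *record*: the labelled weighted search tree, and the positions of all unexamined vertices, including $j$. From now on we work in the ideal model, conditionally on a search tree as above.

*Removing one cap.* Suppose that the undiscovered points are required to avoid some of the examined caps, and that we drop this requirement for $B_t(X_v)$. Condition on the other centers and on the positions of $j$ and the frozen vertices. We may condition on further tree positions if convenient. Let $x,x'$ be conditionally independent copies of $X_v$.

The product formula for the second moment bounds the $\chi^2$ divergence between the two laws of the undiscovered points by

$$\mathbb E\exp\big(2n\sigma(B_t(x)\cap B_t(x'))\big)-1 .$$

The exponent is at most 4. Hence removal changes the record by at most $n^{-1+o(1)}$ in $d_H^2$, provided that $x,x'$ are separated except with negligible probability.

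*Removing all caps.* Begin with $v_2,\dots,v_\ell$ on each of the paths above, conditioning each time on all other tree positions. Such a vertex has exactly two neighbors. When these are separated, its conditional law is uniform on a sphere of dimension $m-2$ whose center has norm at most $2\rho$. The proviso therefore holds.

Once these caps are removed, Lemma 2(d) lets us replace the frozen positions by independent uniform points, at total variation cost $kn^{-2}$. Then remove the remaining caps, children before parents, without conditioning on vertices already treated. The conditional law of each center is now $\sigma$ or some $K_w(y,\cdot)$, so the proviso follows from Lemma 2(a).

At the end, all recorded positions are independent and uniform, both for $\mathbb P$ and for $\mathbb P_1$. The search tree has the same law in the two cases. Since there were $n^{o(1)}$ steps, the triangle inequality for $d_H$ completes the proof. □

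### 3.6. The giant component

The linear term in (4) is of size about $n^{-1/2}$, which is slightly too large for Lemma 1. It can be reduced by conditioning on $F_t$, provided that $F_t$ says little about positions. We prove this for forests having some typical mean field properties.

Suppose that for $t\ge1+\eta$ exactly one component, the *giant*, is not small. Its vertex set at time $1+\eta$ is the *core*. A small component that joins it later is a *block*. For $v$ in a block, let $a(v)$ be the endpoint in the giant of the joining edge. For $v$ in the giant at time $t$, put

$$\omega_v:=\sum_{r\ge0}\rho^r\operatorname{card}\{j\text{ in the giant}:a^r(j)=v\}.$$

Divide the time after $1+\eta$ into *bins* of length $\Delta:=s^{-6}$. A block is *spoiled* if another forest edge is attached to it, after it joins, before the end of that bin.

Let $\zeta$ be the minimum of $3L$ and the infimum of the times at which one of the following fails.

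**(A1)** All forest weights are at least $n^{-2}$. For $t\le1-\eta$ all components are small. For $t\ge1+\eta$ exactly one is not small, and the core has between $\eta n$ and $3\eta n$ vertices. For $t\ge2$ the small components have at most $L^2$ vertices.

**(A2)** The sum of $\chi_i^2$ over vertices in small components is at most $n\eta^{-1/20}$.

**(A3)** $\sum_{v\in\text{core}}\omega_v\le n\eta^{1/4}$ and $\sum_v\omega_v^2\le ns^2$.

**(A4)** No bin contains more than $n\Delta$ forest edges, and the blocks spoiled so far contain at most $ns^2\Delta$ vertices.

**Lemma 3.** *For an absolute $c>0$, with $\mathbb Q$-probability at least $1-n^{-c}$, we have $\zeta=3L$ and $F_{3L}$ is connected.*

**Proof.** The components of $F_t$ are those of the Erdős–Rényi graph $G(n,p_t)$. We use two standard bounds for $np=1\pm\varepsilon$, with $\varepsilon=O(1)$ and $\varepsilon^3n\to\infty$; see [4]. For $\varepsilon^{-2}\ll k=O(\varepsilon n)$, a component other than the supercritical giant has more than $k$ vertices with probability $O(ne^{-c\varepsilon^2k})$. The giant deviates by a fixed factor from its asymptotic size with probability at most $e^{-c\varepsilon^3n}$, and that size is $(2+o(1))\varepsilon n$ for $\varepsilon\to0$.

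For $t\ge10$, counting spanning trees bounds the expected number of components of size $k\le n/2$ by $n(te^{1-t/2})^k$. So the size assertions in (A1) fail with negligible probability at each fixed time. A grid of mesh $n^{-4}$ separates all arrival times except with probability $n^{-1}$, and a weight below $n^{-2}$ occurs with probability at most $n^{-1}$. This handles (A1). The graph $G(n,p_{3L})$ is disconnected with probability $O(n^{-1})$.

For $t\ge2$, (A2) follows from (A1). For $t\le2$, $\chi_i$ is at most its value at time 2. Two forest paths from $i$, of lengths $r$ and $r'$, form a tree. The expected number of such pairs is at most $2^{r+r'+1}$. Thus $\mathbb E_{\mathbb Q}\chi_i^2=O(1)$ at time 2, and Markov's inequality applies.

For (A3), condition on the history of the partition into components, and suppose that it satisfies (A1). The attachment points of the blocks are then independent, each uniform in the current giant. Number the vertices in their order of joining, core first, and let $R(v)$ be the number of $v$. For $v$ outside the core, $\mathbb E\,R(a(v))^{-1/2}\le3R(v)^{-1/2}$. Hence

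$$\sum_j\mathbb Q[a^r(j)\in\text{core}]\le3^r(3\eta n)^{1/2}\sum_jR(j)^{-1/2}=O(3^rn\sqrt\eta).$$

The first sum in (A3) therefore has mean $O(n\sqrt\eta)$.

For the second sum, regard core vertices as singleton blocks. Follow the iterates of $a$ from two vertices in different blocks, always advancing the later one. Each move enters the other's current block with probability at most $s/(\eta n)$. The expected number of pairs with $a^r(j)=a^{r'}(j')$ is thus at most $ns+(r+r')ns/\eta$. So the second sum has mean $O(ns/\eta)$. Both sums increase with time, and Markov's inequality applies.

Finally, the number of weights in a bin is binomial with mean at most $n\Delta/2$. A block receives edges at rate at most $s$, so the spoiled blocks contain at most $ns\Delta$ vertices in mean. The bounds of Chernoff and Markov give (A4). □

**Proposition 3.** *Let $t\in J$, $|t-1|>\eta$ and $q\ge1$. Uniformly over all $\xi_1,\dots,\xi_n\in[-1,1]$ determined by $F_t$,*

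$$\mathbb E\Big[\Big|\frac1n\sum_j\xi_jY_q(X_j)\Big|\,;\,t\le\zeta\Big]=O(\eta^{1/4}).$$

**Proof.** Write $Y:=Y_q$. First restrict the sum to small components and expand its squared norm. There are at most $ns$ pairs within a component, and Proposition 1(b) bounds each remaining term by $n^{-1/3}$ in mean. This part contributes $O(n^{-1/6})$.

For $v$ in a block, let $\epsilon_v=Y(X_v)-\lambda_vY(X_{a(v)})$ be as in Proposition 1(c), at the joining time. Since $|\lambda_v|\le\rho$, iteration gives

$$\sum_{j\in\text{giant}}\xi_jY(X_j)=\sum_{v\in\text{core}}\beta_vY(X_v)+\sum_{v\in\text{blocks}}\beta_v\epsilon_v, \tag{9}$$

where the $\beta_v$ are determined by $F_t$ and $|\beta_v|\le\omega_v$. By (A3), the first sum has norm at most $n\eta^{1/4}$.

Truncate the last bin at $t$. Fix a bin with right endpoint $t_1$, work on $\{t_1\le\zeta\}$, and list its blocks $C_1,C_2,\dots$ in order. Let $\mathcal H_r$ be generated by $F_{t_1}$ and the positions of the vertices in the giant just after $C_r$ joins. For $r=0$, use the giant at the start of the bin. For $v\in C_r$ put $\bar\epsilon_v:=\mathbb E[\epsilon_v\mid\mathcal H_{r-1}]$, and set $\bar\epsilon_v:=0$ if $t_1>\zeta$.

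*The conditional means.* Let $e_v$ be the unit vector in the direction of $\bar\epsilon_v$, or zero if $\bar\epsilon_v=0$. Summing over all bins,

$$\mathbb E\sum_v|\bar\epsilon_v|=\mathbb E\sum_v\langle e_v,\epsilon_v\rangle.$$

The vector $e_v$ is a function of $F_{t_1}$ and of positions outside the block $C$ of $v$.

For a block joining by time $\zeta$, form a second forest by continuing Kruskal's algorithm from the joining time, using only pairs outside $C$. Let $e_v'$ be the same function evaluated on this forest. Given the joining edge and its weight, $e_v'$ is measurable for the $\sigma$-field $\mathcal A$ of Proposition 1. Sum part (c) of that proposition over the possible joining edges, and integrate over their weight. This gives

$$\mathbb E\sum_v\langle e_v',\epsilon_v\rangle\le3Ln^{2/3}.$$

Unless $C$ is spoiled, the two forests coincide at $t_1$, and then $e_v=e_v'$. By (A4), at most $2ns^2\Delta$ vertices lie in spoiled blocks that join by time $\zeta$. This count includes all such blocks from the bin containing $\zeta$. It follows that $\mathbb E\sum_v|\bar\epsilon_v|=O(ns^{-4})$. Since $|\bar\epsilon_v|\le2$, the Cauchy–Schwarz inequality and (A3) give

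$$\mathbb E\Big[\sum_v\omega_v|\bar\epsilon_v|\,;\,t\le\zeta\Big]=O(n/s). \tag{10}$$

*The centered terms.* For one bin, let $V:=\sum_r\sum_{v\in C_r}\beta_v(\epsilon_v-\bar\epsilon_v)$. The coefficients depend on the forest after $t_1$, so $V$ need not be a martingale under $\mathbb P$.

Let $\mathcal G$ be generated by $F_{t_1}$ and the positions in the giant at $t_1$, and let $\mathbb P'$ be as in Lemma 1. Under $\mathbb P'$, the later forest is independent of these positions given $F_{t_1}$. Conditionally on $F_t$, then, $V$ is a sum of martingale differences bounded by $4\sum_{v\in C_r}\omega_v$. By (A3), the squares of these bounds have sum at most $16ns^3$. So (2) gives

$$\mathbb P'[|V|>n^{0.9},\,t\le\zeta]\le2\exp(-n^{0.77}/32). \tag{11}$$

We transfer this bound to $\mathbb P$. Between $t_1$ and $\zeta$, every available pair has an endpoint $i$ in a small component, which is disjoint from the giant at $t_1$. The densities in Lemma 1 are therefore conditional expectations of the $\hat g_{ij}$. By convexity, (4), (5), (A2) and $\mathbb E|\bar Y_q|^2=1/n$,

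$$H\le n^{o(1)}\eta^{-1/20},\qquad H_*\le6Ln^{-1/2}.$$

Lemma 1 with $b=\sqrt n$ now shows that the event in (11) has $\mathbb P$-probability at most $n^{-1/3}$.

There are at most $3Ls^6$ bins. Outside an event of probability $n^{-1/4}$, their centered terms have total norm at most $n^{0.97}$. On that event we bound the average in the proposition by one. Combining this with (9) and (10) completes the proof. □

### 3.7. Proof of Theorem 1

Apply Lemma 1 with $t_1=0$ and $\mathcal G$ trivial, so that $\mathbb P'=\mathbb Q$. Since $h(g)\le g+1$, the times $t<n^{-2}$ contribute $O(n^{-1})$ to $H$. By Proposition 2, the times $|t-1|\le\eta$ contribute at most $\eta n^{o(1)}$.

At any other time $t\le\zeta$, order each available pair so that $i$ lies in a small component. Conditioning (4) on $F_t$ gives

$$g_{ij}=1-\sum_{q\le\ell}\theta_{iq}\xi_{qj}+\mathbb E[R_{ij}\mid F_t],\qquad \xi_{qj}:=\mathbb E[\langle Y_q(X_j),\bar Y_q\rangle\mid F_t].$$

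Let $y_q:=\mathbb E[\,|\bar Y_q|\mid F_t]$. Then $|\xi_{qj}|\le y_q$ and $\|y_q\|_4\le\|\bar Y_q\|_4=O(n^{-1/2})$. By Hölder's inequality and Proposition 3,

$$\mathbb E\Big[\sum_j\xi_{qj}^2;\,t\le\zeta\Big]=n\,\mathbb E\Big[y_q\Big\langle\frac1n\sum_j\frac{\xi_{qj}}{y_q}Y_q(X_j),\bar Y_q\Big\rangle;\,t\le\zeta\Big]=O(\eta^{1/8}).$$

Using (5) and (A2), we conclude that

$$\mathbb E\Big[\frac1n{\sum}'h(g_{ij});\,t\le\zeta\Big]\le n^{o(1)}\eta^{1/8-1/20}+2n^{-1/2}.$$

Thus $H\le\eta^{1/20}$ for large $n$. Lemma 1, with $b=\eta^{1/80}$, shows that the stopped forests under $\mathbb P$ and $\mathbb Q$ are within $O(\eta^{1/80})$ in total variation. By Lemma 3, the stopped forest is the entire MST with $\mathbb Q$-probability at least $1-n^{-c}$. The theorem follows. □

### 3.8. Consistency of the identification procedure

**Proof of Theorem 2.** We no longer assume (1). We show that $S_n$ has standard deviation $O(n^{-1/2})$, while its means in different dimensions are farther apart.

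Deleting $X_n$ changes the number of mutual pairs by at most $1+c_1$, where $c_1:=c_1(X_n)$. We have $\mathbb Ec_1=1$. If two points both choose $X_n$, the larger of their two caps through $X_n$ contains none of the other $n-3$ points. The measures $p,p'$ of these caps are independent and uniform on $[0,1]$, so

$$\mathbb E\,c_1(c_1-1)\le(n-1)(n-2)\,\mathbb E(1-p\vee p')^{n-3}=2.$$

The Efron–Stein inequality gives $\operatorname{Var}S_n=O(1/n)$, uniformly in $m$.

Consider two caps of measure $p$, each centered on the boundary of the other, and write $p\,o_m(p)$ for the measure of their intersection. Then

$$\mu_n(m)=(n-1)\int_0^1\big(1-2p+p\,o_m(p)\big)^{n-2}dp. \tag{12}$$

Values of $p$ outside $[n^{-2},L^2/n]$ contribute $O(1/n)$, so we restrict $p$ to this interval.

Let $\tau=\cos\alpha$, where $\alpha$ is the angular radius of the caps. The projection of a uniform point on the plane of the two centers has uniform angle $\vartheta$, and has norm at least $r$ with probability $(1-r^2)^{(m-1)/2}$. Substituting $\tan\vartheta=u\tan\alpha$ gives

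$$p=\frac{(1-\tau^2)^{m/2}}{\pi\tau}I_m(0),\qquad o_m(p)=\frac{I_m(\tau/(1+\tau))}{I_m(0)},\qquad I_m(x):=\int_x^1\frac{(1-u^2)^{(m-1)/2}}{1+u^2\tan^2\alpha}\,du .$$

Put $\Phi(\tau):=(1+2\tau)/(1+\tau)^2$. By Laplace's method, as $m\to\infty$ and uniformly for $\tau$ bounded away from zero,

$$p\sim\frac{(1-\tau^2)^{m/2}}{\tau\sqrt{2\pi m}},\qquad o_m(p)\sim\frac{A(\tau)}{\sqrt m}\,\Phi(\tau)^{m/2}, \tag{13}$$

where $A$ is continuous and positive on $(0,1]$. We need three estimates.

*Large dimensions.* As in Lemma 2(b), $p\,o_m(p)\le e^{-m\tau^2/(1+\tau)}$. For a large constant $C_0$ and all $m\ge C_0L$, this gives $o_m(p)\le p^{0.9}$.

*Consecutive dimensions.* For $m\le C_0L$, $\tau$ is bounded away from zero. We claim that

$$o_{m+1}(p)\le(1-c)\,o_m(p) \tag{14}$$

for a constant $c>0$ and all large $n$. By the first relation in (13), passing from $m$ to $m+1$ at fixed $p$ changes $\tau$ by $(1-\tau^2)\log(1-\tau^2)/(2m\tau)+o(1/m)$. The second relation then gives, as $m\to\infty$,

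$$2\log\frac{o_{m+1}(p)}{o_m(p)}=\frac{1-\tau}{1+2\tau}\log\Big(1+\frac{\tau^2}{1-\tau^2}\Big)-\log\Big(1+\frac{\tau^2}{1+2\tau}\Big)+o(1).$$

By concavity, the first term is at most $\log\big(1+\tau^2/((1+\tau)(1+2\tau))\big)$. This proves (14) for large $m$. For bounded $m$, we have $\tau\to1$, and $o_m(p)$ tends to the mass of $[1/2,1]$ under the density on $[0,1]$ proportional to $(1-u^2)^{(m-1)/2}$. That mass is strictly decreasing in $m$, which completes the proof of (14).

*Size of the overlap.* Suppose that $\gamma^m\le n$ and $p\in[1/n,2/n]$. Then $\tau$ exceeds $\tau_*$ by a constant depending on $\gamma$. The inequality $\Phi(\tau)^2>1-\tau^2$ is equivalent to $\tau^4+4\tau^3+5\tau^2>1$. Hence $\log\Phi(\tau)/\log(1-\tau^2)\le1/2-3\delta$ for some $\delta=\delta(\gamma)>0$. By (13), or by the limit above when $m$ is bounded, $o_m(p)\ge n^{-1/2+2\delta}$.

Insert these estimates in (12). If $\gamma^m\le n$ and $m'>m$, the range $[1/n,2/n]$ contributes at least $cn^{-1/2+2\delta}$ to $\mu_n(m)-\mu_n(m')$. The other values of $p$ contribute at least $-n^{-0.8}$. The case $m'<m$ follows by exchanging roles. Thus

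$$|\mu_n(m)-\mu_n(m')|\ge n^{-1/2+\delta}\qquad\text{for all }m'\ne m .$$

Chebyshev's inequality gives $\mathbb P[\hat m\ne m]=O(n^{-2\delta})$. It also shows that $d_{TV}(\mathcal L_{n,m},\mathcal L_{n,n})\to1$. Theorem 1, applied in dimension $n$, gives the last assertion. □
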